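\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\usepackage{amsmath,amsfonts,amsthm,natbib}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of the limit laws of rank-score tests on multiple quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof that the rank-score statistic for a covariate effect at several quantile levels is asymptotically chi-squared. The proof rests on a deterministic inequality, which reduces the problem to the mean and variance of a sum of independent indicators. It needs no weak convergence of processes, no uniform linearization, no preliminary consistency of the regression quantiles and no count of zero residuals. The same argument covers the null hypothesis, local alternatives and general weighting matrices in the heteroscedastic model of De Santis, Vesely and Andreella. It weakens their condition on the errors and corrects a constant in their noncentrality parameter.
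\end{abstract}

\section{Introduction}

A covariate may act differently on the center and on the tails of a response, so quantile regressions are often fitted at several levels. To control the familywise error rate across levels, \citet{dva} apply closed testing, with a quadratic form in the regression rank-scores as the local test. Their procedure is justified by their main result, Theorem~2, which states that this form is asymptotically chi-squared under the null hypothesis in a location-scale model. Their Theorems~3--5 extend it to local alternatives and to other weighting matrices. A closely related statistic was proposed by \citet{song}, and \citet{jiang} study its score vector under local departures from a model with identically distributed errors.

The difficulty is that rank-scores solve a linear program and are therefore dependent. \citet{dva} deal with it by quoting the functional limit theorem of \citet{gj} and, under alternatives, an expansion from its proof. The established route to such results \citep[see also][]{gjkp,koenker} has three parts. The fitted nuisance parameter is shown to be root-$n$ consistent. A weighted empirical process is linearized uniformly over neighborhoods, so that the fitted value can be substituted into it. Finally, the units with zero residual, whose rank-scores need not be indicators, are shown to be negligible.

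This route can be shortened by convexity. \citet{pollard} and \citet{hjort} turn pointwise convergence of a convex criterion into uniform convergence, and then locate its minimizer with a second argument. Corresponding uniformity results for gradients and monotone random fields are due to \citet{brown}, \citet{ritov} and \citet{heiler}. One must still prove the uniformity result, locate the minimizer, and pass from the minimizer to the rank-scores.

We replace all three parts by one inequality, valid for every sample. It says that if the linear approximation to the rank-score statistic fails, then the linear approximation to a sum of independent indicators fails on a whole ball. The center of this ball is bounded in probability, wherever the fitted parameter may lie. Chebyshev's inequality at finitely many fixed points then rules out the failure. Beyond elementary probability and linear algebra, we use only Lagrange multipliers for linear programs and the Lindeberg central limit theorem.

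The ingredients have precedents. Our argument may be seen as a regression version of the proof by \citet{ghosh} of the Bahadur representation of a sample quantile, and monotonicity of a regression score was used for root-$n$ consistency by \citet{jureckova}. Rewriting monotonicity as a comparison of two norms is the device of \citet{minty}. Moving a random point to a fixed grid is Le Cam's discretization \citep[see][Section~5.7]{vdv}. Our contribution is to apply Minty's device to the primal and dual solutions together, where the constraint on the rank-scores makes the two norms nearly cancel.

Section~\ref{setting} fixes the model and the assumptions, and Section~\ref{mono} proves the inequality. Section~\ref{test} derives the limit laws of the test, while Section~\ref{general} treats general weighting matrices. Section~\ref{discussion} comments on the scope of the argument.

\section{Setting}\label{setting}

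For $i=1,\dots,n$, let $x_{ni}\in\mathbb{R}$ be the target covariate and $z_{ni}\in\mathbb{R}^p$ the nuisance covariates, all nonrandom, with $p$ fixed. The responses are
\[
Y_{ni}=x_{ni}\beta+z_{ni}^\top\gamma+\sigma_{ni}U_{ni},\qquad \sigma_{ni}=x_{ni}\theta+z_{ni}^\top\eta>0,
\]
where the $U_{ni}$ are independent with common distribution function $F$. The parameters may depend on $n$. The $\tau$th quantile of $Y_{ni}$ is $x_{ni}\beta(\tau)+z_{ni}^\top\gamma(\tau)$, with $\beta(\tau)=\beta+\theta F^{-1}(\tau)$ and $\gamma(\tau)=\gamma+\eta F^{-1}(\tau)$. Given levels $0<\tau_1<\dots<\tau_k<1$ and real constants $h_1,\dots,h_k$, consider the local alternative
\[
H_n:\ \beta(\tau_j)=n^{-1/2}h_j,\qquad j=1,\dots,k.
\]
The null hypothesis $H_0$ is the special case $h_1=\dots=h_k=0$.

Write $M_n=[X_n\ Z_n]$ for the design matrix, $m_{ni}^\top$ for its rows, $\Gamma_n=\mathrm{diag}(\sigma_{ni})$, and $\|\cdot\|$ for the Euclidean norm. The weighted residual of $X_n$ on $Z_n$ is
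\[
D_n=X_n-Z_n(Z_n^\top\Gamma_n^{-1}Z_n)^{-1}Z_n^\top\Gamma_n^{-1}X_n,
\]
with entries $d_{ni}$. The vector of regression rank-scores is any measurable choice of
\begin{equation}\label{eq:lp}
\hat a_n(\tau)\in\arg\max_{a\in[0,1]^n}\{a^\top Y_n:\ Z_n^\top a=(1-\tau)Z_n^\top 1_n\}.
\end{equation}
Its centered version $\hat b_n(\tau)=\hat a_n(\tau)-(1-\tau)1_n$ satisfies $Z_n^\top\hat b_n(\tau)=0$. The score vector $S_n\in\mathbb{R}^k$ and the test statistic are defined by
\[
S_{nj}=n^{-1/2}D_n^\top\hat b_n(\tau_j),\qquad T_n=S_n^\top(V_n\Delta)^{-1}S_n,
\]
where $V_n=n^{-1}D_n^\top D_n$ and $\Delta_{\ell r}=\min\{\tau_\ell,\tau_r\}-\tau_\ell\tau_r$.

\begin{Assumption}\label{a1}
At each $q_j=F^{-1}(\tau_j)$, the function $F$ has a finite derivative $f_j>0$.
\end{Assumption}

\begin{Assumption}\label{a2}
There are constants $\sigma_-,\sigma_+$ with $0<\sigma_-\le\sigma_{ni}\le\sigma_+<\infty$ for all $n$ and $i$.
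\end{Assumption}

\begin{Assumption}\label{a3}
$\max_i\|m_{ni}\|=o(n^{1/2})$.
\end{Assumption}

\begin{Assumption}\label{a4}
$C_n=n^{-1}M_n^\top\Gamma_n^{-1}M_n$ tends to a nonsingular matrix $C$, and $V_n$ tends to a finite limit $V$.
\end{Assumption}

These conditions hold in the setting of \citet{dva}. Assumption~\ref{a1}, which gives $F(q_j)=\tau_j$, is weaker than their requirement of a continuous positive density. Positivity of the scale is implicit in their formula for the conditional quantiles. Assumption~\ref{a3} is the entrywise growth condition described in their text; the column sum displayed in their Assumption~3 is at least $n$ in a model with an intercept, and must be read as a maximum. Nonsingularity of $C$ is also implicit there, since $C$ is inverted. We show in Section~\ref{test} that the result is false without it.

Throughout, $n$ is large enough for $C_n$ to be invertible. The number $\kappa_n=n^{-1}D_n^\top\Gamma_n^{-1}D_n$ is the Schur complement of the nuisance block of $C_n$, so
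\[
\kappa_n=1/(C_n^{-1})_{11}\longrightarrow\kappa=1/(C^{-1})_{11}>0.
\]
Since $V_n\ge\sigma_-\kappa_n$, we also have $V>0$.

\section{Monotonicity principle}\label{mono}

Fix one level, write $\tau,q,f,h$ for $\tau_j,q_j,f_j,h_j$, and omit the index $n$ where convenient.

We first choose orthonormal coordinates. As $Z^\top\Gamma^{-1}D=0$, there is an $n\times(p+1)$ matrix $W$ with $W^\top\Gamma^{-1}W=I$ whose first column is $(n\kappa_n)^{-1/2}D$ and whose other columns span the column space of $Z$. Its rows $w_i^\top$ satisfy
\begin{equation}\label{eq:w}
\sum_{i=1}^n\frac{w_iw_i^\top}{\sigma_i}=I,\qquad \sum_{i=1}^n\frac{\|w_i\|^2}{\sigma_i}=p+1,\qquad \max_i\|w_i\|\to0.
\end{equation}
The second relation is the trace of the first. For the third, write $W=MG$ with $G$ square. Then $GG^\top=(nC_n)^{-1}$, so $\|w_i\|^2=n^{-1}m_i^\top C_n^{-1}m_i$, and Assumptions~\ref{a3} and~\ref{a4} apply.

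By linear programming duality \citep[see][Section~6.2]{koenker}, the equality constraint in \eqref{eq:lp} has a Lagrange multiplier: there is $\hat\gamma\in\mathbb{R}^p$ such that $\hat a$ maximizes $a^\top(Y-Z\hat\gamma)$ over all of $[0,1]^n$. Put $e_i=f\sigma_i(U_i-q)$. Under $H_n$ we have $Y=n^{-1/2}hX+Z\gamma(\tau)+e/f$, and $X-D$ lies in the column space of $Z$. Hence $f\,(Y-Z\hat\gamma)=e-W\hat t$ for a vector $\hat t\in\mathbb{R}^{p+1}$ with first coordinate $\hat t_1=-\kappa_n^{1/2}fh$. Maximality over the cube means that
\begin{equation}\label{eq:signs}
\hat a_i=1\ \text{ if }e_i>w_i^\top\hat t,\qquad \hat a_i=0\ \text{ if }e_i<w_i^\top\hat t.
\end{equation}

In these coordinates the rank-scores give the vector
\[
\hat s=\sum_{i=1}^n w_i\,[\hat a_i-(1-\tau)]=(\kappa_n^{-1/2}S_{nj},0,\dots,0)^\top,
\]
where the zeros come from $Z^\top\hat b=0$. We compare it with the sums of independent terms
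\[
s(t)=\sum_{i=1}^n w_i\,[\ind\{e_i>w_i^\top t\}-(1-\tau)],\qquad t\in\mathbb{R}^{p+1}.
\]
Let $\xi=s(0)$, and define
\[
R(t)=s(t)-(\xi-t),\qquad v=(\xi-\hat t\,)-\hat s,\qquad c=(\hat t_1,\xi_2,\dots,\xi_{p+1})^\top.
\]
Thus $R(t)$ is the error of the linear approximation $\xi-t$ at a given point, and $v$ measures its error for the rank-scores. The point $c$ does not involve the solution of the linear program.

\begin{Theorem}\label{theo:det}
Suppose that $H_n$ holds, and let $\varepsilon>0$. For every sample with $\|v\|\ge\varepsilon$, there is a point $t^*$ with $\|t^*-c\|=\varepsilon/2$ such that
\[
\|R(t)\|\ge\varepsilon/2-\|t-t^*\|\qquad\text{for all }t\in\mathbb{R}^{p+1}.
\]
\end{Theorem}

\begin{proof}
By \eqref{eq:signs}, $\ind\{e_i>w_i^\top t\}\ge\hat a_i$ when $w_i^\top t<w_i^\top\hat t$, and $\ind\{e_i>w_i^\top t\}\le\hat a_i$ when $w_i^\top t>w_i^\top\hat t$. Multiplying by $w_i^\top(\hat t-t)$ and summing over $i$ gives
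\[
(s(t)-\hat s)^\top(\hat t-t)\ge0.
\]
When two vectors have a nonnegative inner product, their difference is no longer than their sum. Here this reads
\[
\|v+R(t)\|\le\|\bar v-2(t-c)+R(t)\|,\qquad\text{where }\bar v=\xi-\hat s+\hat t-2c.
\]
Now $\bar v_1=v_1$, while $\bar v_\ell=\hat t_\ell-\xi_\ell=-v_\ell$ for $\ell\ge2$ because $\hat s_\ell=0$. Hence $\|\bar v\|=\|v\|$. Take $t^*=c+\varepsilon\bar v/(2\|v\|)$, so that $\|\bar v-2(t^*-c)\|=\|v\|-\varepsilon$. By the triangle inequality,
\[
\|v\|-\|R(t)\|\le\|v\|-\varepsilon+2\|t-t^*\|+\|R(t)\|,
\]
and $\|v\|$ cancels.
\end{proof}

The cancellation is the reason why no bound on $\hat t$ is required. Zero residuals need no separate treatment, because the proof allows their rank-scores to take any value in $[0,1]$.

\section{Multivariate rank-score test}\label{test}

Let $\psi_i\in\mathbb{R}^k$ have components $\psi_{ij}=\ind\{U_i>q_j\}-(1-\tau_j)$. These vectors are independent, with mean zero and covariance matrix $\Delta$. Set $A=V\Delta$, and let $g\in\mathbb{R}^k$ have components
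\[
g_j=\kappa f_jh_j.
\]

\begin{Theorem}\label{theo:score}
Under Assumptions~\ref{a1}--\ref{a4} and $H_n$,
\[
S_n=n^{-1/2}\sum_{i=1}^n d_i\psi_i+g+o_p(1)\xrightarrow{d}\mathcal{N}(g,A).
\]
\end{Theorem}

\begin{proof}
Fix a level as in Section~\ref{mono}. We first check that $R(t)\to0$ in probability for each fixed $t$. We have $R(t)=t-\sum_i w_iJ_i$, where the variables $J_i=\ind\{e_i\le w_i^\top t\}-\ind\{e_i\le0\}$ are independent. By Assumptions~\ref{a1} and~\ref{a2} and the last part of \eqref{eq:w},
\[
EJ_i=F\Big(q+\frac{w_i^\top t}{f\sigma_i}\Big)-F(q)=(1+r_i)\frac{w_i^\top t}{\sigma_i},\qquad\max_i|r_i|\to0.
\]
Each $J_i$ is an indicator times a nonrandom sign, so $EJ_i^2=|EJ_i|$. Therefore \eqref{eq:w} gives
\begin{align*}
\|ER(t)\|&\le(p+1)\|t\|\max_i|r_i|\to0,\\
E\|R(t)-ER(t)\|^2&\le(p+1)\sigma_+\max_i|EJ_i|\to0,
\end{align*}
and Chebyshev's inequality proves the claim.

Next, fix $\varepsilon,L>0$. Choose a finite set $N\subset\mathbb{R}^{p+1}$, not depending on $n$, such that every point of norm at most $L+\varepsilon/2$ is within $\varepsilon/4$ of a point of $N$. If $\|v\|\ge\varepsilon$ and $\|c\|\le L$, then Theorem~\ref{theo:det} gives $\|R(t)\|\ge\varepsilon/4$ for some $t\in N$. Thus
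\[
\pr(|v_1|\ge\varepsilon)\le L^{-2}E\|c\|^2+\sum_{t\in N}\pr(\|R(t)\|\ge\varepsilon/4).
\]
The summands of $\xi$ are independent and centered, so $E\|c\|^2\le\kappa_nf^2h^2+(p+1)\sigma_+$, which is bounded. Letting $n\to\infty$ and then $L\to\infty$ shows that $v_1=o_p(1)$. This is the stated expansion, because
\[
\kappa_n^{1/2}v_1=n^{-1/2}\sum_{i=1}^n d_i\psi_{ij}+\kappa_nf_jh_j-S_{nj}.
\]

Finally, the independent centered vectors $n^{-1/2}d_i\psi_i$ have norm at most $(k\kappa_n)^{1/2}\max_i\|w_i\|\to0$, and their covariance matrices add up to $V_n\Delta\to A$. The Lindeberg central limit theorem gives the normal limit.
\end{proof}

The limit laws of the test, Theorems~2 and~3 of \citet{dva}, now follow together.

\begin{Theorem}\label{theo:main}
Under Assumptions~\ref{a1}--\ref{a4}, $T_n\xrightarrow{d}\chi^2_k$ if $H_0$ holds. If $H_n$ holds, then $T_n\xrightarrow{d}\chi^2_k(\zeta)$, with noncentrality parameter $\zeta=g^\top A^{-1}g$.
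\end{Theorem}

\begin{proof}
For $u\in\mathbb{R}^k$, the variable $u^\top\psi_1$ is a step function of $U_1$ that jumps by $u_j$ at $q_j$. Each of its $k+1$ steps has positive probability, so its variance $u^\top\Delta u$ vanishes only if $u=0$. Hence $A$ is positive definite. By Theorem~\ref{theo:score}, the vector $(V_n\Delta)^{-1/2}S_n$ converges in distribution to $\mathcal{N}(A^{-1/2}g,I_k)$, and $T_n$ is its squared norm. Under $H_0$ we have $g=0$.
\end{proof}

We add three comments. First, Theorem~3 of \citet{dva} has $(C^{-1})_{11}$ in $g_j$ where we have its reciprocal $\kappa$. Their proof arrives at $n^{-1}D_n^\top\Gamma_n^{-1}X_n$, which equals $\kappa_n$, but then identifies it with $(C_n^{-1})_{11}$. A change of units confirms the correction. Doubling $X_n$ and halving $\beta$, $\theta$ and the $h_j$ leaves the responses and $T_n$ unchanged. It also leaves our $\zeta$ unchanged, whereas the value computed with $(C^{-1})_{11}$ is divided by $256$.

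Second, nonsingularity of $C$ cannot be omitted, even if $V>0$. Take $\beta=\theta=0$, $\sigma_{ni}=1$, $x_{ni}=(-1)^i$ and $z_{ni}=(1,\ \ind\{i=1\}+n^{-1/2}x_{ni})^\top$. The design is bounded, $C_n\to\mathrm{diag}(1,1,0)$ and $V_n\to1/2$. The constraint in \eqref{eq:lp} forces $S_{nj}=-\hat b_{n1}(\tau_j)\in[-1,1]$, so $T_n$ is bounded and has no chi-squared limit.

Third, $S_{nj}=n^{-1/2}X_n^\top\hat b_n(\tau_j)$ can be computed without knowing $\Gamma_n$. The scales enter $T_n$ only through $V_n$, and Theorem~\ref{theo:main} remains true when $V_n$ is replaced by any consistent estimator of $V$.

\section{Generalized multivariate rank-score test}\label{general}

To direct power toward chosen alternatives, \citet{dva} also consider $T_n^*=S_n^\top BS_n$, for a fixed symmetric positive definite matrix $B$. Let $u_1,\dots,u_k$ be orthonormal eigenvectors of $A^{1/2}BA^{1/2}$, with eigenvalues $\lambda_1,\dots,\lambda_k$. These are also the eigenvalues of the similar matrix $BA$. The next result contains their Theorems~4 and~5.

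\begin{Theorem}
Under Assumptions~\ref{a1}--\ref{a4} and $H_n$,
\[
T_n^*\xrightarrow{d}\sum_{\ell=1}^k\lambda_\ell\,\chi^2_1(\zeta_\ell),\qquad\zeta_\ell=(u_\ell^\top A^{-1/2}g)^2,
\]
where the summands are independent. Under $H_0$, every $\zeta_\ell$ is zero.
\end{Theorem}

\begin{proof}
By Theorem~\ref{theo:score}, $T_n^*$ converges in distribution to $S^\top BS=\sum_\ell\lambda_\ell(u_\ell^\top A^{-1/2}S)^2$, where $S\sim\mathcal{N}(g,A)$. The variables $u_\ell^\top A^{-1/2}S$ are independent and normal, with means $u_\ell^\top A^{-1/2}g$ and unit variances.
\end{proof}

\section{Discussion}\label{discussion}

The limit theory for rank-score tests at finitely many quantiles uses two properties of the linear program: its equality constraint and the sign conditions \eqref{eq:signs}. The errors need neither moments nor a density, and the program may have several solutions. Asymptotic control of the familywise error rate follows as usual, since closed testing can make a false rejection only if the local test rejects the intersection of all true hypotheses.

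The argument concerns a fixed number of levels and of covariates. We have neither used nor reproved the functional limit theorem of \citet{gj}, which remains the appropriate tool for inference over a continuum of quantiles.

\begin{thebibliography}{99}

\bibitem[Brown(1985)]{brown}
Brown, B.~M. (1985). Multiparameter linearization theorems. \emph{Journal of the Royal Statistical Society, Series B}, 47:323--331.

\bibitem[De Santis et~al.(2025)]{dva}
De Santis, R., Vesely, A., and Andreella, A. (2025). Inference on multiple quantiles in regression models by a rank-score approach. arXiv:2511.07999.

\bibitem[Ghosh(1971)]{ghosh}
Ghosh, J.~K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Annals of Mathematical Statistics}, 42:1957--1961.

\bibitem[Gutenbrunner and Jure\v{c}kov\'a(1992)]{gj}
Gutenbrunner, C. and Jure\v{c}kov\'a, J. (1992). Regression rank scores and regression quantiles. \emph{Annals of Statistics}, 20:305--330.

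\bibitem[Gutenbrunner et~al.(1993)]{gjkp}
Gutenbrunner, C., Jure\v{c}kov\'a, J., Koenker, R., and Portnoy, S. (1993). Tests of linear hypotheses based on regression rank scores. \emph{Journal of Nonparametric Statistics}, 2:307--331.

\bibitem[Heiler and Willers(1988)]{heiler}
Heiler, S. and Willers, R. (1988). Asymptotic normality of R-estimates in the linear model. \emph{Statistics}, 19:173--184.

\bibitem[Hjort and Pollard(1993)]{hjort}
Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, available as arXiv:1107.3806.

\bibitem[Jiang and Wang(2026)]{jiang}
Jiang, R. and Wang, T. (2026). Minimax-optimal quantile rank-score test across multiple quantiles. arXiv:2612.09067.

\bibitem[Jure\v{c}kov\'a(1977)]{jureckova}
Jure\v{c}kov\'a, J. (1977). Asymptotic relations of M-estimates and R-estimates in linear regression model. \emph{Annals of Statistics}, 5:464--472.

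\bibitem[Koenker(2005)]{koenker}
Koenker, R. (2005). \emph{Quantile Regression}. Cambridge University Press.

\bibitem[Minty(1962)]{minty}
Minty, G.~J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29:341--346.

\bibitem[Pollard(1991)]{pollard}
Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory}, 7:186--199.

\bibitem[Ritov(1987)]{ritov}
Ritov, Y. (1987). Tightness of monotone random fields. \emph{Journal of the Royal Statistical Society, Series B}, 49:331--333.

\bibitem[Song et~al.(2017)]{song}
Song, X., Li, G., Zhou, Z., Wang, X., Ionita-Laza, I., and Wei, Y. (2017). QRank: a novel quantile regression tool for eQTL discovery. \emph{Bioinformatics}, 33:2123--2130.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

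\end{thebibliography}

\end{document}
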